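# Naive Exploration is Optimal for Nonlinear Control When the Optimal Closed Loop Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown nonlinear system along a single trajectory, with regret measured against the optimal nonlinear controller. Simchowitz and Foster (2020) showed that randomly perturbing a greedy controller is minimax optimal for the linear quadratic regulator (LQR), and asked whether this holds for any broader class of problems. We show that it does, and that stability can take the place of linearity.

Suppose that the optimal input is nondegenerate and the optimal closed loop is a $\rho$-contraction, and that both properties persist when a linear term is added to the value function. Let $\mathcal F$ and $\mathcal W$ be *arbitrary* classes, with bounded derivatives and bounded model differences, that contain the dynamics and the value function. Then Boltzmann exploration has regret of leading order $(1-\rho)^{-2}\sqrt{d_uT\log(|\mathcal F||\mathcal W|)}$, where $d_u$ is the input dimension. The bound does not involve the state dimension. It needs no eluder dimension, persistence of excitation, Bellman completeness or convexity.

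We prove a matching lower bound. We also show that the threshold $\rho=1$ is sharp: for every $\rho>1$, all algorithms can suffer linear regret for exponentially long.

## 1 Introduction

Continuous control agents usually explore in a simple way: they fit a model and a value function, act greedily, and add noise. For LQR, theory supports this practice. Mania et al. (2019) showed that it attains $\sqrt T$ regret, and Simchowitz and Foster (2020) proved that it attains the minimax rate $\widetilde\Theta(\sqrt{d_u^2d_xT})$.

For nonlinear models the picture is much less favorable. A bandit problem given by a one-hidden-layer network can already require exponentially many samples (Dong et al., 2021). Existing regret bounds therefore restrict the algebraic form of the model class, or assume that the learner's inputs identify the model. Simchowitz and Foster ended their paper by asking whether LQR is an isolated case. This leads to our question:

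> *Which property of a control problem makes undirected exploration as good as any other kind?*

**Is Linearity Needed?** Consider the system

$$x_{t+1}=f_\star(x_t,u_t)+w_t,\qquad x_1=w_0,\tag{1}$$

with state $x_t\in\mathbb R^{d_x}$, input $u_t\in\mathbb R^{d_u}$, independent noise $w_t\sim\mathcal N(0,\Sigma)$ and unknown $f_\star$. Write $z_t=(x_t,u_t)$. The cost $c$ is known. Let $(z_t^\star)$ be the trajectory of the average-cost optimal controller $\pi_\star$, and define

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tc(z_t)-\mathbb E\sum_{t=1}^Tc(z_t^\star).$$

The analysis of LQR relies on extrapolation, since local data determine a linear model everywhere. No such statement holds for a general class. But LQR has a second special property: its optimal closed loop is a contraction. We show that a robust form of this property suffices, even when the model is never identified.

### 1.1 Contributions

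Call a system *$\rho$-stable* if its optimal input is nondegenerate and its optimal closed loop is $\rho$-Lipschitz, also under linear perturbations of the value function (Definition 1). We determine the minimax regret for $\rho<1$ and prove intractability for $\rho>1$.

**Theorem 1 (informal).** *On some classes $\mathcal F$ of $\frac12$-stable systems, every algorithm has regret $\Omega(\sqrt{d_uT\log|\mathcal F|})$.*

**Theorem 2 (informal).** *For every $\rho>1$ there is a class of $\rho$-stable systems, with $\log|\mathcal F|=O(d_u)$, on which every algorithm has linear regret up to time $2^{\Omega(d_u)}$.*

Our main result is that undirected exploration attains the first bound.

**Theorem 3 (informal).** *If the true system is $\rho$-stable with $\rho<1$, then for any bounded smooth classes $\mathcal F,\mathcal W$ containing its dynamics and value function, Boltzmann exploration has regret $O(\sqrt{d_uT\log(|\mathcal F||\mathcal W|)})$.*

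One may take $\mathcal W$ to be the value functions of the models in $\mathcal F$, so Theorems 1 and 3 match up to a constant. Theorem 3 also covers misspecified and infinite classes. With an additional dimension factor it covers quadratic costs, and in particular a neighborhood of nonlinear systems around every stabilizable LQR instance.

### 1.2 Our Approach

We track the error in the *gradient* of the value function, and only at the states the learner visits. The argument has three steps.

1. Under a Boltzmann policy at temperature $\tau$, the conditional law of $(x_t,u_t)$ has Fisher information $O(1/\tau)$. This holds even if the estimated $Q$-function is nonconvex and its greedy policy is discontinuous. Integration by parts then converts on-policy prediction error into on-policy derivative error.
2. A Bellman backup multiplies the gradient error by at most $\rho$. The error is evaluated along the *learner's* trajectory, while the contraction comes from the *optimal* closed loop. No change of measure is needed, so no coverage assumption appears.
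3. Because of this contraction, online linear optimization of a temporal-difference loss learns the value gradient from realizability alone.

The resulting bound is $\tau d_uT+\tau^{-1}\log|\mathcal F|+\sqrt{T\log|\mathcal W|}$, and we optimize over $\tau$.

**Related Work.** For linear systems, later work has clarified when the rate is $\sqrt T$ and when it is polylogarithmic (Ziemann and Sandberg, 2025; Liu, 2026; Vignola et al., 2026). For nonlinear systems, $\sqrt T$ regret is known under bounded eluder dimension (Osband and Van Roy, 2014), linear parameterization (Kakade et al., 2020), or matched uncertainty (Boffi et al., 2021). Dann et al. (2022) analyze $\varepsilon$-greedy exploration with finitely many actions.

Two papers are closest to ours. Muehlebach et al. (2026) obtain $O(\sqrt{d_uTp})$ regret for $p$-parameter nonlinear models by adding input noise, under a persistence of excitation assumption; Wang et al. (2025) likewise assume identifiability. We remove this assumption for stable systems. Dong et al. (2021) combine online learning with local derivative information to avoid both optimism and identification, an idea we build on. They treat deterministic dynamics and compete with approximate *local* optima, typically at rate $T^{3/4}$. We compete with the global optimum at the minimax rate.

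The components of our algorithm are known. Learning value gradients by bootstrapping is the dual heuristic programming of Werbos (1992); see also Heess et al. (2015). Fairbank and Alonso (2011) showed that exact on-trajectory value gradients give local extremality in deterministic problems. The reduction to online regression follows Foster and Rakhlin (2020), and step 3 adapts the on-policy contraction argument of Tsitsiklis and Van Roy (1997). Contraction as a notion of nonlinear stability was developed by Lohmiller and Slotine (1998).

### 1.3 Organization

Section 1.4 gives the assumptions, and Section 2 states the results. Section 3 proves the two main lemmas. Sections 4 and 5 prove the lower and upper bounds. The appendix verifies the examples.

### 1.4 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $Df$ for the Jacobian. A single number $L\ge1$ bounds all regularity parameters, and $\lesssim$ hides a fixed polynomial in $L$. We assume $L^{-1}I\preceq\Sigma\preceq I$.

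For a function $v$ of the state, let $\bar v(y)=\mathbb E\,v(y+w)$. If $v$ is $G$-Lipschitz, Gaussian integration by parts gives

$$|\nabla\bar v|\le G,\qquad\|\nabla^2\bar v\|\le G\|\Sigma^{-1}\|^{1/2}.\tag{2}$$

**Optimal Control.** We assume that the average-cost Bellman equation has a solution $(V_\star,J_\star)$:

$$W_\star=\bar V_\star,\qquad Q_\star=c+W_\star\circ f_\star,\qquad V_\star(x)+J_\star=\min_uQ_\star(x,u).\tag{3}$$

The minimizer is $\pi_\star(x)$, and we call $W_\star$ the optimal *critic*. Let $A_\star=Q_\star-V_\star-J_\star\ge0$. For any policy with finite second moments, telescoping gives

$$\mathbb E\sum_{t\le T}c(z_t)=TJ_\star+\mathbb E\sum_{t\le T}A_\star(z_t)+\mathbb EV_\star(x_1)-\mathbb EV_\star(x_{T+1}).\tag{4}$$

Adding a linear term $\langle q,\cdot\rangle$ to the critic turns $Q_\star$ into

$$h_q(z)=Q_\star(z)+\langle q,f_\star(z)\rangle.$$

**Definition 1 (Stability).** Let $R\in(0,\infty]$. The system is *$(\rho,R)$-stable* if the following hold for every $q$ with $|q|\le R$.

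1. *Nondegeneracy.* We have $\|\nabla^2h_q\|\le L$. For each $x$, the function $h_q(x,\cdot)$ has a minimizer $\pi_q(x)$, and $|u-\pi_q(x)|\le L|\nabla_uh_q(x,u)|$ for all $u$.
2. *Contraction.* The closed loop $F_q(x)=f_\star(x,\pi_q(x))$ is $\rho$-Lipschitz.

The bound on $|u-\pi_q(x)|$ follows from strong convexity in $u$, but is weaker. Nothing is assumed about the open loop.

For LQR with $R_x\succeq I$, the controller $\pi_q$ is $Kx$ plus a constant. If $P$ is the Riccati solution, the system is therefore $(\rho,\infty)$-stable in the coordinates $P^{1/2}x/\|P\|^{1/2}$, with $\rho^2=1-1/\|P\|$.

**Assumptions.** The learner has a finite class $\mathcal F$ of models and a finite class $\mathcal W$ of critics. Let $\mathcal F^+$ and $\mathcal W^+$ be the convex hulls of $\mathcal F\cup\{f_\star\}$ and $\mathcal W\cup\{W_\star\}$. The next two assumptions apply to all $f\in\mathcal F^+$ and $W\in\mathcal W^+$.

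**Assumption 1 (Smoothness).** The functions $c,f,W$ are $C^2$, and $\|\nabla^2c\|$, $\|Df\|$, $\|\nabla^2W\|$ and $\|\nabla^2(W\circ f)\|$ are at most $L$.

**Assumption 2 (Growth).** One of the following holds.

- **(a) Lipschitz.** The quantities $|\nabla(c-\frac12|u|^2)|$, $|\nabla W|$ and $|f-f_\star|$ are at most $L$. In this case set $\omega\equiv1$ and $\Lambda=1$.
- **(b) Quadratic.** The quantities $|\nabla c(0)|$, $|\nabla W(0)|$ and $|f(0)|$ are at most $L$. The function $c+W\circ f$ is $L^{-1}$-strongly convex in $u$, and its greedy controller $\pi$ satisfies $|f_\star(x,\pi(x))|\le(1-1/L)|x|+L$. In this case set $\omega(\cdot)=1+|\cdot|$ and $\Lambda=d_x+d_u+\log T$.

The last inequality in (b) plays the role of the safe ball of Simchowitz and Foster (2020). Case (a) needs no such condition.

**Assumption 3 (Realizability).** For a known $\epsilon\ge0$, some $f^\circ\in\mathcal F$ and $W^\circ\in\mathcal W$ satisfy $|f^\circ-f_\star|\le\epsilon\omega$ and $|\nabla W^\circ-\nabla W_\star|\le\epsilon\omega$. Every $W\in\mathcal W$ satisfies $|\nabla W-\nabla W_\star|\le R$.

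## 2 Main Results

### 2.1 Lower Bounds

Consider a finite set $\mathcal F$ of systems with a common cost and $\Sigma=I$, and let $\mathcal W$ be their optimal critics. We call $\mathcal F$ a *regular $\rho$-stable family* if, whichever member is the true system, Definition 1 and Assumptions 1, 2(a) and 3 hold with $R=1$, $\epsilon=0$ and a universal constant $L$. Below, $c_1$ and $C_1$ are positive universal constants.

**Theorem 1.** *For all $d_u,k\ge1$ and $T\ge27d_u^2k$, there is a regular $\frac12$-stable family with $|\mathcal F|=2^{kd_u}$ on which every algorithm satisfies*

$$\max_{f_\star\in\mathcal F}\mathrm{Reg}_T\ge c_1\sqrt{d_uT\log|\mathcal F|}.$$

**Theorem 2.** *For all $\eta\in(0,1]$ and $d_u\ge3$, there is a regular $(1+\eta)$-stable family with $|\mathcal F|=2^{d_u}$ and $d_x=d_u+1$ such that, for every $T\le2^{d_u-3}$, every algorithm satisfies*

$$\max_{f_\star\in\mathcal F}\mathrm{Reg}_T\ge c_1\eta^2T-C_1d_u.$$

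In Theorem 2 the actuation is known and linear, and $Q_\star$ is strongly convex in $u$. Smoothness and curvature in the input are therefore not enough to make exploration easy.

### 2.2 Upper Bound

Define the complexity

$$\mathsf C=1+\log|\mathcal F|+\log|\mathcal W|+\Lambda T\epsilon^2.$$

**Theorem 3.** *Suppose the true system is $(\rho,R)$-stable with $\rho<1$, and Assumptions 1–3 hold. For every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\lesssim\frac{\Lambda\sqrt{d_uT\,\mathsf C}+\Lambda^2\mathsf C}{(1-\rho)^2}.$$

- In the Lipschitz case $\Lambda=1$, so the bound contains neither $d_x$ nor $\log T$. On the families of Theorem 1 it is tight up to a universal constant.
- Definition 1 is required only of the true system. The algorithm does not need to know $\rho$, $L$ or $\Sigma$.
- Infinite classes are handled by covering. If the models and critic gradients are Lipschitz in $p$ bounded parameters, taking $\epsilon=1/T$ gives $\widetilde O(\sqrt{d_upT}+p)$ in case (a).

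The theorem applies where eluder and excitation arguments give nothing. For example, take $c=\frac12|u|^2+x$ with scalar $x$, and let the models be $2^{d_u}$ smooth bumps in $u$, of small constant height and with disjoint supports. This family is regular and $0$-stable. Its eluder dimension at a constant scale is at least $2^{d_u}-1$. Under any input distribution, some two models are $O(2^{-d_u})$-close in mean square.

### 2.3 Consequences for Concrete Systems

Stability holds for both weak and strong actuation, with a drift of arbitrary shape.

**Proposition 4.** *Let $f_\star=a(x)+Bu$, $c=\ell(x)+\frac12|u|^2$ and $\Sigma=I$, where $a$ and $\ell$ are $C^2$ with bounded second derivatives.*

1. *Suppose $\|Da\|\le\alpha<1$ and $\ell$ is $(1-\alpha)G$-Lipschitz, with $G\|B\|^2<1-\alpha$. Then the system is $(\rho,2G)$-stable with $\rho=\alpha/(1-G\|B\|^2)<1$.*
2. *Suppose $|a|,\|Da\|\le\alpha$ for some $\alpha\ge1$. Let $\ell=\sqrt{1+|x|^2}$, $m=(d_x+2)^{-3/2}$, and $B=bI$ with $b^2\ge16\alpha^2/m$. Then the system is $(\frac14,\frac m4)$-stable.*

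*In each part, the optimal critics of any two systems with the same parameters have gradients that differ by at most the stated radius.*

The cost in part 1 may be nonconvex. The drift in part 2 may be strongly expanding, as in a recurrent network with large weights.

The next result answers the question of Simchowitz and Foster around their own instances.

**Corollary 5.** *Fix a stabilizable LQR instance $(A,B)$ with $R_x\succeq I$, $R_u=I$, identity noise and Riccati solution $P$. Fix $r\ge1$. There is a $\delta>0$, inverse polynomial in $r,\|A\|,\|B\|,\|P\|$, with the following property.*

*Let $\mathcal P$ be any known family of systems $f=A'x+B'u+g(x,u)$, where $\|A'-A\|,\|B'-B\|\le\delta$, and $g$ is supported in the ball of radius $r$ and has $C^2$ norm at most $\delta$. Let $N$ be the size of a $1/T$-net of $\mathcal P$, chosen from $\mathcal P$, in the norm $|f(0)|+\sup\|Df\|$. Then, with the LQR cost, Algorithm 1 achieves for every $f_\star\in\mathcal P$*

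$$\mathrm{Reg}_T\le\mathrm{poly}(r,\|A\|,\|B\|,\|P\|,d_x,d_u,\log T)\cdot\big(\sqrt{T\log(eN)}+\log N\big).$$

For purely linear families this recovers the $\sqrt T$ rate, though with worse dimension dependence than the specialized analysis of Simchowitz and Foster.

## 3 Gradient Bounds from On-Policy Data

The first lemma transfers contraction from states to value gradients. It holds at every $z$, however far $z$ is from the optimal trajectory.

**Lemma 6 (Adjoint Contraction).** *If the system is $(\rho,R)$-stable and $\|Df_\star\|\le L$, then $V_\star$ is $C^1$, and for all $z=(x,u)$ and $|q|\le R$,*

$$|\nabla_xh_q(z)-\nabla V_\star(x)|\le\rho|q|+L^2|\nabla_uh_q(z)|.\tag{5}$$

*Proof.* Applying nondegeneracy at $u=\pi_{q'}(x')$ gives

$$|\pi_q(x)-\pi_{q'}(x')|\le L^2(|x-x'|+|q-q'|).$$

So the minimizer is unique and continuous, and the envelope theorem applies to $H(x,q)=\min_uh_q(x,u)$. It gives $\nabla_xH=\nabla_xh_q(x,\pi_q(x))$ and $\nabla_qH=F_q(x)$. Since $H(\cdot,0)=V_\star+J_\star$,

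$$H(x,q)-V_\star(x)-J_\star=\int_0^1\langle q,F_{sq}(x)\rangle\,ds.$$

The right side is $\rho|q|$-Lipschitz in $x$. This proves (5) at $u=\pi_q(x)$. Moving to a general $u$ changes $\nabla_xh_q$ by at most $L|u-\pi_q(x)|\le L^2|\nabla_uh_q(z)|$. ∎

The second lemma shows that a Boltzmann policy reveals derivatives.

**Lemma 7 (Boltzmann Exploration).** *Suppose Assumptions 1 and 2 hold. Fix $f\in\mathcal F^+$, $W\in\mathcal W^+$, $y\in\mathbb R^{d_x}$ and $\tau\in(0,1]$. Set $Q=c+W\circ f$ and $e=W\circ f_\star-W\circ f$. Draw $x=y+w$, and then draw $u$ with density proportional to $\exp(-Q(x,u)/\tau)$. Then*

$$\mathbb E|\nabla_u(Q+e)|^2+|\mathbb E\nabla_xe|^2\lesssim\tau d_u+\tau^{-1}\mathbb Ee^2.$$

*Proof.* Both $Q$ and $e$ have Hessians bounded by $2L$. The densities below have Gaussian tails and the integrands grow polynomially, so integration by parts produces no boundary terms.

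*Input derivatives.* Condition on $x$. Integration by parts gives

$$\mathbb E|\nabla_uQ|^2=\tau\,\mathbb E\operatorname{tr}\nabla_u^2Q\le2L\tau d_u.$$

For a vector field $v(u)$, let $\mathcal Dv=\langle v,\nabla_uQ\rangle/\tau-\operatorname{div}v$. Then $\mathbb E[\phi\,\mathcal Dv]=\mathbb E\langle\nabla_u\phi,v\rangle$, and in particular $\mathbb E\,\mathcal Dv=0$. For smooth $v$, differentiation gives

$$\langle\nabla_u\mathcal Dv,v\rangle=\tau^{-1}v^\top\nabla_u^2Q\,v+\operatorname{tr}\big((Dv)^2\big)+\mathcal D\big((Dv)v\big).$$

Taking expectations yields Bochner's identity,

$$\mathbb E(\mathcal Dv)^2=\tau^{-1}\mathbb E[v^\top\nabla_u^2Q\,v]+\mathbb E\operatorname{tr}\big((Dv)^2\big).$$

By mollification, it extends to $C^1$ fields with bounded Jacobian. Apply it to $v=\nabla_ue$, and put $X=\mathbb E|\nabla_ue|^2$. Then

$$X=\mathbb E[e\,\mathcal Dv]\le\sqrt{\mathbb Ee^2}\sqrt{2LX/\tau+4L^2d_u}\le\frac L\tau\mathbb Ee^2+\frac X2+L\tau d_u.$$

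Thus $X\le2L\tau^{-1}\mathbb Ee^2+2L\tau d_u$. Averaging over $x$ bounds the first term of the lemma.

*State derivatives.* Let $\partial$ be the derivative in $x$ along a unit vector $a$, and let $V(x)=-\tau\log\int\exp(-Q(x,u)/\tau)\,du$. Then

$$\partial V=\mathbb E[\partial Q\mid x],\qquad\partial^2V=\mathbb E[\partial^2Q\mid x]-\tau^{-1}\operatorname{Var}(\partial Q\mid x).$$

Integrating by parts against the joint density of $(x,u)$ gives $\mathbb E\,\partial e=\mathbb E[eS]$, where

$$S=\langle a,\Sigma^{-1}w\rangle+\tau^{-1}(\partial Q-\partial V).$$

The two terms of $S$ are orthogonal, so $\mathbb ES^2\le L+\tau^{-2}\mathbb E\operatorname{Var}(\partial Q\mid x)$.

Under Assumption 2(a), $|\partial V|\le L+L^2$. A second Gaussian integration by parts gives

$$\tau^{-1}\mathbb E\operatorname{Var}(\partial Q\mid x)=\mathbb E\,\partial^2Q-\mathbb E\big[\partial V\,\langle a,\Sigma^{-1}w\rangle\big]\lesssim1.$$

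Under Assumption 2(b), the conditional law of $u$ is $(L\tau)^{-1}$-strongly log-concave. It therefore satisfies $\operatorname{Var}\phi\le L\tau\,\mathbb E|\nabla_u\phi|^2$ (Brascamp and Lieb, 1976), so $\operatorname{Var}(\partial Q\mid x)\le4L^3\tau$.

In both cases $\mathbb ES^2\lesssim1/\tau$. Cauchy–Schwarz gives $(\mathbb E\,\partial e)^2\lesssim\tau^{-1}\mathbb Ee^2$, and we maximize over $a$. ∎

## 4 Proof of Lower Bounds (Theorems 1 and 2)

In both constructions we write $d=d_u$. The state is $x=(s,y)$ with $y$ scalar, and the cost is $c=\frac12|u|^2+y$.

### 4.1 Proof of Theorem 1

As in Shamir (2013) and Simchowitz and Foster (2020), the learner must pay a quadratic cost for each unit of information.

**Construction.** For $a\in\{\pm1\}^k$ and $s\in\mathbb R^k$, let

$$\phi_a(s)=\sin\Big(k^{-1/2}\sum_ja_j\sin s_j\Big),\qquad\chi(u)=\frac u{\sqrt{1+|u|^2}}.$$

Let $c_0\le1/20$ be a small universal constant, and set $\delta^2=c_0\sqrt{k/T}$. Then $\delta^2d\le c_0$. For $\sigma=(\sigma_1,\dots,\sigma_d)\in\{\pm1\}^{d\times k}$, define

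$$\theta_\sigma(s)=\delta\,(\phi_{\sigma_i}(s))_{i\le d},\qquad g_\sigma(s,u)=\langle\theta_\sigma(s),\chi(u)\rangle,\qquad f_\sigma=(0,g_\sigma).$$

We have $|\nabla\phi_a|\le1$ and $\|\nabla^2\phi_a\|\le2$. Hence $g_\sigma$ and its first two derivatives are $O(\sqrt{c_0})$.

Let $v(s)=\min_u\{\frac12|u|^2+g_\sigma(s,u)\}$. Then $V_\star=y+v(s)$ and $J_\star=\bar v(0)$ solve (3). Writing $q_y$ for the last coordinate of $q$,

$$h_q=\tfrac12|u|^2+y+(1+q_y)g_\sigma+J_\star.$$

For $|q|\le1$ and small $c_0$, this is $\frac12$-strongly convex in $u$, and $\pi_q$, $F_q$ and $v$ are $O(\sqrt{c_0})$-Lipschitz. Together with (2), this shows that the family is regular and $\frac12$-stable.

**Cost of the Optimal Controller.** Let $s$ be standard Gaussian. We have $\mathbb E\phi_a^2=\frac12(1-\mu^k)$, where $\mu=\mathbb E\cos(2k^{-1/2}\sin s_1)$. Use $1-t^2/2\le\cos t\le1-t^2/3$ for $|t|\le2$, and $\mathbb E\sin^2s_1=(1-e^{-2})/2$. These give $0\le\mu\le1-0.57/k$, so $\mathbb E\phi_a^2\ge1/5$.

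Since $|\theta_\sigma|\le1$, the choice $u=-\theta_\sigma$ shows that $v\le-|\theta_\sigma|^2/5$. Hence $J_\star\le-\delta^2d/25$. Also $|\pi_\star|\le|\theta_\sigma|$, because $\|D\chi\|\le1$. For $T\ge27$, the expected total cost of $\pi_\star$ is therefore

$$(T-1)J_\star+\tfrac12\mathbb E|\pi_\star|^2\le-\delta^2dT/50.\tag{6}$$

**Cost of the Learner.** Draw $\sigma$ uniformly. Let $U=\mathbb E\sum_{t\le T}|u_t|^2$, which we may assume is finite. Let $\mathcal H_t$ consist of the learner's random seed, $z_1,\dots,z_{t-1}$ and $y_t$. The vector $s_t$ is independent of $(\sigma,\mathcal H_t)$, and $u_t$ is a function of $(\mathcal H_t,s_t)$.

Let $\widehat\theta_t(\cdot)=\mathbb E[\theta_\sigma(\cdot)\mid\mathcal H_t]$. The learner's expected cost is

$$\frac U2+\sum_{t<T}\mathbb E\langle\widehat\theta_t(s_t),\chi(u_t)\rangle\ge\frac U4-\sum_{t<T}\mathbb E|\widehat\theta_t(s_t)|^2.\tag{7}$$

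Independence of the rows gives $I(\sigma_i;\mathcal H_t)\le I(\sigma_i;\mathcal H_t\mid\sigma_{-i})$. The latter is at most the expected KL divergence to the system in which the $i$th term of $g_\sigma$ is deleted. By the Gaussian KL formula, this is at most $\frac12\delta^2\mathbb E\sum_{t'\le T}u_{t',i}^2$. Therefore

$$\sum_iI(\sigma_i;\mathcal H_t)\le\delta^2U/2.\tag{8}$$

Marton's inequality (1986) states that any law $\nu$ on $\{\pm1\}^k$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{k\,\mathrm{KL}(\nu\|\mathrm{unif})/2}$. The uniform average of $\phi_a$ is zero, and $\mathbb E_s(\phi_a-\phi_{a'})^2\le4\,\mathrm{Ham}(a,a')/k$. So Jensen's inequality gives

$$\mathbb E_s\big(\mathbb E_{a\sim\nu}\phi_a(s)\big)^2\le\sqrt{8\,\mathrm{KL}(\nu\|\mathrm{unif})/k}.$$

Apply this to the posterior of each row. By (8) and Cauchy–Schwarz, $\mathbb E|\widehat\theta_t(s_t)|^2\le2\delta^3\sqrt{dU/k}$. Thus (7) is at least

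$$U/4-2T\delta^3\sqrt{dU/k}\ge-4T^2\delta^6d/k=-4c_0^2\delta^2dT\ge-\delta^2dT/100.$$

Comparing with (6), the average regret is at least $\delta^2dT/100=c_0d\sqrt{kT}/100$. ∎

### 4.2 Proof of Theorem 2

We hide a small reward far from the origin. A slow, steady drift reaches it, so the optimal closed loop expands distances only slightly.

**Construction.** By a volume argument, the unit ball of $\mathbb R^d$ contains a set $\Theta$ of $2^d$ points at pairwise distance greater than $1/2$. Let $\psi(p)=(1-16|p|^2)_+^3$. This function is $C^2$ and supported in $|p|\le1/4$. It satisfies $|\nabla\psi|\le7$, $\|\nabla^2\psi\|\le192$ and $\psi\ge1-48|p|^2$. Set

$$\beta=\frac\eta{20},\qquad r=\frac{192d}\beta,\qquad\gamma=\frac\beta r,$$

and for $\theta\in\Theta$ define

$$g_\theta(s)=\beta^2\psi(s/r-\theta),\qquad f_\theta(x,u)=\big((1-\gamma)s+u,\;-g_\theta(s)\big).$$

The functions $g_\theta$ have disjoint supports and are $7\beta\gamma$-Lipschitz.

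**Stability.** On functions $y+v(s)$, the Bellman operator acts by

$$v\mapsto-g_\theta(s)+\min_u\big\{\tfrac12|u|^2+\bar v((1-\gamma)s+u)\big\}.$$

This map preserves $7\beta$-Lipschitz functions. By Lemma 11 in the appendix, (3) has a solution of this form. By (2), $\|\nabla^2\bar v\|\le7\beta<1/2$, so $h_q$ is $\frac12$-strongly convex in $u$.

Write $q=(q_s,q_y)$. The first component $s'$ of $F_q$ solves

$$s'+\nabla\bar v(s')=(1-\gamma)s-q_s.$$

Hence $F_q$ has Lipschitz constant at most $(1-7\beta)^{-1}+7\beta\le1+\eta$. The gradients of two critics differ by at most $14\beta\le1$. The family is therefore regular and $(1+\eta)$-stable. The first-order condition also gives $|\pi_\star|\le7\beta$.

**Cost of the Optimal Controller.** Under the constant input $u=\beta\theta$,

$$\mathbb E|s_t/r-\theta|^2\le(1-\gamma)^{2(t-1)}+\frac d{\gamma r^2}=(1-\gamma)^{2(t-1)}+\frac1{192}.$$

Since $\beta^2/\gamma=192d$, this policy has expected total cost at most

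$$\tfrac12\beta^2T-\beta^2\big(\tfrac34(T-1)-48/\gamma\big)=-\beta^2T/4+O(d).$$

Drive this policy and $\pi_\star$ with the same noise. Their final states differ by at most $8\beta/\gamma$ in $s$ and $\beta^2$ in $y$. The corresponding values of $V_\star$ differ by at most $56\beta^2/\gamma+\beta^2=O(d)$. By (4), $\pi_\star$ also has cost at most $-\beta^2T/4+O(d)$.

**Cost of the Learner.** Run the algorithm on the system with $g=0$. In $T$ steps it visits at most $T$ of the supports. So for some $\theta$, it visits the support of $g_\theta$ with probability at most $T2^{-d}\le1/8$.

This probability is the same under $f_\theta$, since the two trajectory laws agree up to the first visit. The learner's expected cost under $f_\theta$ is thus at least $-\beta^2T/8$. Its regret is at least $\beta^2T/8-O(d)$. ∎

## 5 Algorithm and Proof of Upper Bound (Theorem 3)

The algorithm maintains exponential weights over models and over critics. Lemma 7 requires the policy at time $t$ to be fixed before $x_t$ is seen. We arrange this by running separate learners on odd and even rounds, a standard device for delayed feedback (Weinberger and Ordentlich, 2002).

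> **Algorithm 1: Boltzmann Exploration with a Value-Gradient Critic**
>
> Set $\tau=\min\{1,\Lambda\sqrt{\mathsf C/(d_uT)}\}$ and $\lambda=\Lambda^{-1}\sqrt{\mathsf C/T}$.
>
> For $t=1,2,\dots$, with $S_t=\{t-2,t-4,\dots\}\cap[1,\infty)$:
>
> 1. Let $\widehat f_t$ be the mean of $\mathcal F$ under $p_t(f)\propto\exp\big(-\frac14\sum_{s\in S_t}|x_{s+1}-f(z_s)|^2\big)$.
> 2. Let $\widehat W_t$ be the mean of $\mathcal W$ under weights proportional to $\exp\big(-\lambda\sum_{s\in S_t}\mathcal L_s(W)\big)$.
> 3. Set $\widehat Q_t=c+\widehat W_t\circ\widehat f_t$. Play $u_t$ with density proportional to $\exp(-\widehat Q_t(x_t,u)/\tau)$, and set $\widehat y_t=\widehat f_t(z_t)$.
> 4. If $t\ge2$, set $\xi_{t-1}=\nabla\widehat W_{t-1}(\widehat y_{t-1})-\nabla_x\widehat Q_t(z_t)$ and $\mathcal L_{t-1}(W)=\langle\nabla W(\widehat y_{t-1}),\xi_{t-1}\rangle$.

The algorithm never solves a Bellman equation. When $\widehat Q_t$ is quadratic, step 3 is greedy control plus Gaussian noise.

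**Preliminaries.** For the analysis, run the algorithm for $T+1$ rounds. Let $\mathcal G_t=\sigma(z_1,\dots,z_t)$, so that $\widehat f_t$ and $\widehat W_t$ are $\mathcal G_{t-1}$-measurable. Write $y_t=f_\star(z_t)$, $\Delta_t=\widehat y_t-y_t$ and $\omega_t=\omega(z_t)$. The performance of the two learners is measured by

$$\mathrm{Est}=\sum_{t\le T+1}\mathbb E\,\omega_t^2|\Delta_t|^2,\qquad\mathrm{Crit}=\max\Big\{0,\;\mathbb E\sum_{t\le T}\big(\mathcal L_t(\widehat W_t)-\mathcal L_t(W_\star)\big)\Big\}.$$

### 5.1 Proof

We first bound the size of the trajectory.

**Lemma 8.** *Under Assumption 2(b), $\|\omega_t\|_{L^p}\lesssim\sqrt{d_x+d_u+p}$ for all $t$ and $p\ge2$. The same holds along the optimal trajectory. In either case of Assumption 2, $\|\omega_t\|_{L^8}^2\lesssim\Lambda$.*

*Proof.* Case (a) is trivial. In case (b), let $\widehat\pi_t$ be greedy for $\widehat Q_t$, and put $\zeta=u_t-\widehat\pi_t(x_t)$. Integration by parts and strong convexity give

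$$(d_u+p-2)\,\mathbb E|\zeta|^{p-2}=\tau^{-1}\mathbb E\big[|\zeta|^{p-2}\langle\zeta,\nabla_u\widehat Q_t\rangle\big]\ge(L\tau)^{-1}\mathbb E|\zeta|^p.$$

By Hölder's inequality, $\|\zeta\|_{L^p}^2\le L(d_u+p)$. Similarly, $\|w_t\|_{L^p}^2\le d_x+p$.

Now iterate $|x_{t+1}|\le(1-1/L)|x_t|+L+L|\zeta|+|w_t|$ in $L^p$. To bound $u_t$, use $|\widehat\pi_t(x)|\le L|\nabla_u\widehat Q_t(x,0)|\lesssim1+|x|$. The same argument with $\zeta=0$ covers the optimal trajectory. ∎

The next lemma is the main step. It holds for any $\mathcal G_{t-1}$-measurable choices $\widehat f_t\in\mathcal F^+$ and $\widehat W_t\in\mathcal W^+$, so other online learners can replace exponential weights.

**Lemma 9 (Reduction to Online Learning).** *Let $\mathcal E=\sum_{t\le T}\mathbb E|u_t-\pi_\star(x_t)|^2$. Then*

$$\mathcal E\lesssim(1-\rho)^{-2}\big(\tau d_uT+\tau^{-1}\mathrm{Est}+\mathrm{Crit}+\Lambda\big).$$

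*Proof.* For a sequence $X$, write $\|X\|_T^2=\sum_{t\le T+1}\mathbb E|X_t|^2$. Define

$$e_t=\widehat W_t\circ f_\star-\widehat W_t\circ\widehat f_t,\qquad q_t=\nabla(\widehat W_t-W_\star)(y_t),\qquad\widehat q_t=\nabla(\widehat W_t-W_\star)(\widehat y_t).$$

The assumptions give $|q_t|\le R$, $|q_t-\widehat q_t|\le2L|\Delta_t|$, $|\widehat q_t|\lesssim\omega_t$ and $|e_t(z_t)|\lesssim\omega_t|\Delta_t|$.

Since $\widehat Q_t+e_t=Q_\star+(\widehat W_t-W_\star)\circ f_\star$, the chain rule gives

$$\nabla(\widehat Q_t+e_t)(z_t)=\nabla h_{q_t}(z_t).\tag{9}$$

Define the residuals

$$r_t^u=\nabla_uh_{q_t}(z_t),\qquad r_t^x=\mathbb E[\nabla_xe_t(z_t)\mid\mathcal G_{t-1}].$$

Apply Lemma 7 conditionally on $\mathcal G_{t-1}$ and sum over $t$. With $M=L^2\|r^u\|_T+\|r^x\|_T+3L\|\Delta\|_T$, we obtain

$$M^2\lesssim\tau d_uT+\tau^{-1}\mathrm{Est}.\tag{10}$$

Next we compute the conditional mean of $\xi_t$. Use (9) at time $t+1$, together with $\mathbb E[\nabla V_\star(x_{t+1})\mid\mathcal G_t]=\nabla W_\star(y_t)$:

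$$\mathbb E[\xi_t\mid\mathcal G_t]-\widehat q_t=\nabla W_\star(\widehat y_t)-\nabla W_\star(y_t)+r_{t+1}^x-\mathbb E\big[\nabla_xh_{q_{t+1}}(z_{t+1})-\nabla V_\star(x_{t+1})\mid\mathcal G_t\big].$$

By Lemma 6, the vector inside the last expectation has norm at most $\rho|q_{t+1}|+L^2|r_{t+1}^u|$. The inequalities of Jensen and Minkowski then give

$$\Big(\sum_{t\le T}\mathbb E\big|\mathbb E[\xi_t\mid\mathcal G_t]-\widehat q_t\big|^2\Big)^{1/2}\le\rho\|\widehat q\|_T+M.$$

We have $\mathcal L_t(\widehat W_t)-\mathcal L_t(W_\star)=\langle\widehat q_t,\xi_t\rangle$, and $\widehat q_t$ is $\mathcal G_t$-measurable. By Cauchy–Schwarz,

$$\mathrm{Crit}\ge\|\widehat q\|_T^2-\mathbb E|\widehat q_{T+1}|^2-\|\widehat q\|_T\big(\rho\|\widehat q\|_T+M\big).$$

Using $M\|\widehat q\|_T\le\frac{1-\rho}2\|\widehat q\|_T^2+\frac{M^2}{2(1-\rho)}$, we conclude that

$$\|\widehat q\|_T^2\le\frac{2(\mathrm{Crit}+\mathbb E|\widehat q_{T+1}|^2)}{1-\rho}+\frac{M^2}{(1-\rho)^2}.\tag{11}$$

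By Lemma 8, $\mathbb E|\widehat q_{T+1}|^2\lesssim\Lambda$. Finally, nondegeneracy at $q=0$ gives

$$|u_t-\pi_\star(x_t)|\le L|\nabla_uQ_\star(z_t)|\le L|r_t^u|+L^2|q_t|.$$

Thus $\mathcal E\lesssim M^2+\|\widehat q\|_T^2$, and the lemma follows from (10) and (11). ∎

It remains to bound the errors of the two learners. The bound for the model follows the usual tempered-likelihood argument (Zhang, 2006).

**Lemma 10.** *Algorithm 1 satisfies $\mathrm{Est}\lesssim\Lambda^2\mathsf C$ and $\mathrm{Crit}\lesssim\Lambda\sqrt{T\mathsf C}$.*

*Proof.* *Model.* Let $\delta_t(f)=f(z_t)-y_t$ and $\kappa_t=\sum_fp_t(f)\min\{1,|\delta_t(f)|^2\}$. Define

$$Z_t=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\exp\sum_{s\in S_t}\Big(\tfrac12\langle\delta_s(f),w_s\rangle-\tfrac14|\delta_s(f)|^2\Big).$$

The summands of $Z_t$ are proportional to $p_t(f)$. Since $\Sigma\preceq I$,

$$\mathbb E[Z_{t+2}/Z_t\mid\mathcal G_t]\le\sum_fp_t(f)\exp\big(-|\delta_t(f)|^2/8\big)\le1-\kappa_t/9.$$

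Hence $\mathbb E\log Z_{t+2}-\mathbb E\log Z_t\le-\mathbb E\kappa_t/9$. Telescope over each parity, starting from $Z_1=Z_2=1$, and bound each final value of $Z$ below by its $f^\circ$ term. This gives

$$\sum_{t\le T+1}\mathbb E\kappa_t\le18\log|\mathcal F|+\tfrac94\epsilon^2\sum_{t\le T+1}\mathbb E\omega_t^2\lesssim\mathsf C.$$

Since $|\delta_t(f)|\lesssim\omega_t$, Jensen's inequality gives $\omega_t^2|\Delta_t|^2\lesssim\omega_t^4\kappa_t$. This settles case (a).

In case (b), apply Lemma 8 with $p=2+2\log T$. By Markov's inequality, there is a threshold $\omega_0\lesssim\sqrt\Lambda$ with $\mathbb P(\omega_t>\omega_0)\le T^{-2}$. As $\kappa_t\le1$,

$$\mathbb E\,\omega_t^4\kappa_t\le\omega_0^4\,\mathbb E\kappa_t+\|\omega_t\|_{L^8}^4/T.$$

Summing over $t$ proves the first claim.

*Critic.* For any real losses, exponential weights has regret at most $\lambda^{-1}\log|\mathcal W|+\frac\lambda2\sum_t\max_W\mathcal L_t(W)^2$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2). The losses $\mathcal L_t$ are linear in $W$, so this applies to the mean $\widehat W_t$.

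We have $|\xi_t|\lesssim\omega_t+\omega_{t+1}$ and $|\nabla W(\widehat y_t)|\lesssim\omega_t$. Hence

$$\mathbb E\max_W\mathcal L_t(W)^2\lesssim\Lambda^2,\qquad\mathbb E|\mathcal L_t(W^\circ)-\mathcal L_t(W_\star)|\lesssim\epsilon\Lambda.$$

Summing over both parities,

$$\mathrm{Crit}\lesssim\lambda^{-1}\log|\mathcal W|+\lambda\Lambda^2T+\epsilon\Lambda T\lesssim\Lambda\sqrt{T\mathsf C}.\qquad∎$$

**Completing the Proof.** Lemmas 9 and 10, with our choice of $\tau$, give

$$\mathcal E\lesssim(1-\rho)^{-2}\big(\Lambda\sqrt{d_uT\mathsf C}+\Lambda^2\mathsf C\big).$$

Smoothness gives $A_\star(x,u)\le\frac L2|u-\pi_\star(x)|^2$. So by (4),

$$\mathrm{Reg}_T\le\tfrac L2\mathcal E+\mathbb E\big[V_\star(x_{T+1}^\star)-V_\star(x_{T+1})\big].$$

Drive both trajectories with the same noise. Since $F_0$ is a $\rho$-contraction,

$$|x_{T+1}-x_{T+1}^\star|\le L\sum_{t\le T}\rho^{T-t}|u_t-\pi_\star(x_t)|.$$

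The right side has second moment at most $L^2\mathcal E/(1-\rho)$. Also $|\nabla V_\star(x)|=|\nabla_xQ_\star(x,\pi_\star(x))|\lesssim\omega(x)$. By Lemma 8, the boundary term is therefore $\lesssim\sqrt{\Lambda\mathcal E/(1-\rho)}\le\mathcal E+\Lambda/(1-\rho)$. This proves Theorem 3. ∎

**Remark.** The proof used Definition 1 only at $q=0$ and through inequality (5). Theorem 3 therefore holds under these two weaker hypotheses.

## 6 Conclusion

The optimality of naive exploration extends from LQR to smooth nonlinear systems whose optimal closed loop is robustly contracting. For these systems, the minimax regret is governed by the input dimension and the log-cardinality of the function classes. Once the closed loop may expand by any fixed factor, the same problem can take exponential time.

Several limitations remain. The contraction must hold in coordinates known to the learner, and the noise must excite every state direction. We do not claim that the factors $\Lambda$ and $(1-\rho)^{-2}$ are sharp. The guarantee is statistical: exponential weights enumerates the classes, and Boltzmann sampling can be hard when $\widehat Q_t$ is nonconvex in the input.

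## Appendix A: Proofs for Section 2.3

### A.1 Solving the Bellman Equation

**Lemma 11.** *Fix $G>0$ and a $C^2$ function $V_0$ with bounded Hessian. Let $\mathcal V$ be the set of $G$-Lipschitz functions with $v(0)=0$, possibly restricted to depend on a fixed subset of coordinates. For $v\in\mathcal V$, set $Q_v=c+(\bar V_0+\bar v)\circ f$.*

*Suppose $Q_v\to\infty$ as $|u|\to\infty$, uniformly in $v$ and locally uniformly in $x$. Suppose also that $\min_uQ_v-V_0$ lies in $\mathcal V$ up to an additive constant. Then the Bellman equation for $f$ has a solution $V_0+v$ with $v\in\mathcal V$.*

*Proof.* The set $\mathcal V$ is convex, and it is compact under locally uniform convergence. Consider the map sending $v$ to $\min_uQ_v-V_0$, normalized to vanish at $0$. It is continuous, because $\bar v$ depends continuously on $v$ by dominated convergence and the minimizers are locally bounded. The Schauder–Tychonoff theorem gives a fixed point. ∎

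In every application, $Q_v$ grows quadratically in $u$.

### A.2 Proof of Proposition 4

**Part 1.** The Bellman operator preserves $G$-Lipschitz functions, since $(1-\alpha)G+\alpha G=G$. By Lemma 11 and (2), $|\nabla W_\star|\le G$ and $\|\nabla^2W_\star\|\le G$. Thus $h_q$ is $(1-G\|B\|^2)$-strongly convex in $u$. The first-order condition reads

$$F_q(x)=a(x)-BB^\top\big(\nabla W_\star(F_q(x))+q\big),$$

which gives the stated Lipschitz constant.

**Part 2.** The function $\bar\ell$ is convex, with $\nabla\bar\ell(0)=0$. Since $\nabla^2\ell(x)\succeq(1+|x|^2)^{-3/2}I$, Jensen's inequality gives $\nabla^2\bar\ell\succeq mI$ on the unit ball.

Let $v$ be $m/8$-Lipschitz, let $|q|\le m/4$, and put $p=a(x)$. In the variable $y=p+bu$, the function to be minimized is

$$\Psi(y)=\frac{|y-p|^2}{2b^2}+\bar\ell(y)+\bar v(y)+\langle q,y\rangle.$$

At a minimizer $y'$, the radial component of the first-order condition gives

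$$m\min\{|y'|,1\}\le\frac\alpha{b^2}+\frac m8+\frac m4\le\frac m2,$$

so $|y'|\le1/2$.

For any $y$, write $t=|y-y'|$. By (2), $|\nabla\bar v(y)-\nabla\bar v(y')|\le\frac m8\min\{t,2\}\le\frac m2\min\{t,\frac12\}$. Combining this with the curvature of $\bar\ell$ gives

$$\langle\nabla\Psi(y),y-y'\rangle\ge\frac{t^2}{b^2}+\frac m2\,t\min\{t,\tfrac12\}.\tag{12}$$

The first term of (12) gives nondegeneracy. To get contraction, take $y$ to be the minimizer for another drift value $\tilde p$. Then $t\le1$ and $\nabla\Psi(y)=(\tilde p-p)/b^2$, so $t\le4|\tilde p-p|/(mb^2)$. The closed loop therefore has Lipschitz constant at most $4\alpha/(mb^2)\le1/4$.

Finally, take $q=0$. The $x$-gradient of $\min\Psi$ is $Da^\top(p-y')/b^2$, which has norm at most $2\alpha^2/b^2\le m/8$. Lemma 11 with $V_0=\ell$ shows that $V_\star=\ell+v$ for such a $v$. ∎

### A.3 Proof of Corollary 5

Here $O(\cdot)$ hides polynomial factors in $r,\|A\|,\|B\|,\|P\|$, and in Step 4 also in $d_x$. Work in the coordinates $P^{1/2}x/\|P\|^{1/2}$. In these coordinates the nominal closed loop has norm at most $\rho_0=\sqrt{1-1/\|P\|}$, and $\|P\|^{-1}I\preceq\Sigma\preceq I$.

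**Step 1: Value Functions.** Fix $f=A'x+B'u+g\in\mathcal P$. Let $V_0$, $Q_0$ and $K'$ be the value function, $Q$-function and gain of the LQR instance $(A',B')$. Their coefficient matrices are within $O(\delta)$ of the nominal ones (Simchowitz and Foster, 2020, Section 3).

Let $\Gamma=\nabla_x+K'^\top\nabla_u$. Since $Q_0-V_0$ is a function of $u-K'x$, we have $\Gamma Q_0=\nabla V_0$.

Let $v$ be $G$-Lipschitz with $G\le1$. By (2) and the bounded support of $g$,

$$\nabla^2Q_v=\nabla^2Q_0+O(\delta+G),\qquad\Gamma Q_v=\nabla V_0+(A'+B'K')^\top\nabla\bar v(f)+O(\delta).$$

For small $\delta$ and $G$, the function $Q_v$ is strongly convex in $u$. At its minimizer, $\Gamma Q_v=\nabla\min_uQ_v$. So $\min_uQ_v-V_0$ has Lipschitz constant $(\rho_0+O(\delta))G+O(\delta)$, which is at most $G$ for a suitable $G=O(\delta)$. Lemma 11 gives a solution $V_0+v$.

**Step 2: Regularity.** Let $\mathcal F$ be the net and $\mathcal W$ its critics. For all $f\in\mathcal F^+$ and $W\in\mathcal W^+$, the Jacobian of $f$ and the Hessians of $W$ and $c+W\circ f$ are within $O(\delta)$ of their nominal values. Each greedy controller therefore has Jacobian within $O(\delta)$ of the nominal gain. Its closed loop under $f_\star$ is $(\rho_0+O(\delta))$-Lipschitz. This gives Assumptions 1 and 2(b), and Definition 1 at $q=0$.

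**Step 3: Inequality (5) for All $q$.** Take $K'$ and $\Gamma$ from the true system. The map $u\mapsto\Gamma Q_\star(x,u)$ is $O(\delta)$-Lipschitz, and it equals $\nabla V_\star(x)$ at $u=\pi_\star(x)$. Hence

$$|\Gamma h_q(z)-\nabla V_\star(x)|\le O(\delta)|u-\pi_\star(x)|+(\rho_0+O(\delta))|q|.$$

Moreover, $|u-\pi_\star(x)|=O(|\nabla_uh_q|+|q|)$. So (5) holds with $R=\infty$ and $\rho=(1+\rho_0)/2$, once $\delta$ is small enough.

**Step 4: Realizability.** Let $f^\circ$ be the net point closest to $f_\star$. Denote its value function, critic and optimal controller by $V^\circ$, $W^\circ$ and $\pi^\circ$. At $z=(x,\pi^\circ(x))$, set $q=\nabla(W^\circ-W_\star)(f_\star(z))$. The chain rule used in (9) gives

$$\nabla h_q(z)=(\nabla V^\circ(x),0)+O(\omega(x)/T).$$

By (5), the function $\Phi=|\nabla V^\circ-\nabla V_\star|$ satisfies

$$\Phi(x)\le\rho\,\mathbb E\,\Phi(f_\star(z)+w)+O(\omega(x)/T).$$

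Iterate this inequality along the true system controlled by $\pi^\circ$. By Step 2, the expected value of $\omega$ along this trajectory stays $O(\omega(x))$. Since $\Phi$ grows at most linearly, we obtain $\Phi=O(\omega/T)$.

Assumption 3 therefore holds with $\epsilon=O(1/T)$. The corollary follows from Theorem 3 and the remark after its proof. ∎
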